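# Low Rank Solutions for Linear Matrix Inequalities Beyond the Bohnenblust Bound

Claude

*Autonomous unpublished manuscript*

Let $d(p)$ be the dimension of the space of real symmetric, or complex Hermitian, matrices of order $p$. By a theorem of Bohnenblust, if $m<d(p+1)$ homogeneous linear equations have a nonzero positive semidefinite solution of order $n\ge p+2$, then they have one of rank at most $p$. This paper studies what happens with more equations. For $m\le d(p+2)-d(2)$, we show that a nonzero solution of rank at most $p$ exists as soon as some nonzero solution has rank at most $p$ on one explicit subspace. This subspace has dimension at most $m(p+1)$, whatever the value of $n$. For $p\ge4$ the range is tight: with one more equation, the dimension of every such subspace may have to grow as a power of $n$. For three real quadratic inequalities we show that a two-dimensional subspace suffices. This yields a lossless strict S-lemma with two constraints, which needs no definiteness or regularity assumption and whose multipliers vary along a single pencil of hyperplanes.

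*Key words:* rank reduction; linear matrix inequality; theorem of the alternative; S-lemma

*MSC2000 subject classification:* Primary: 90C22, 15A03; secondary: 90C20, 15A63, 55N30

**1. Introduction.** Many nonconvex problems ask for a low-rank solution of a system of linear matrix inequalities (LMI). Quadratic programming asks for rank one, and distance geometry for rank two or three. With few constraints, the rank requirement costs nothing. Barvinok [8] and Pataki [18] bounded the lowest rank in terms of the number of constraints, and Huang and Zhang [17] treated the complex case. Under mild conditions one further constraint is allowed, by results of Bohnenblust [12], Au-Yeung and Poon [6], and Barvinok [9]. Ai et al. [3] made this improvement constructive and gave examples showing that the bound cannot be raised again.

Beyond that bound, a feasible LMI may or may not have a solution of the desired rank, and one would like to know what decides the matter. Most earlier work concerns rank one. The S-lemma (see Pólik and Terlaky [19]) and Calabi's theorem [15] deal with two real quadratic forms. For three forms, constant multipliers suffice under extra hypotheses, such as the definiteness condition of Polyak [20]. Exact conditions for strong duality or hidden convexity were given by Ai and Zhang [5], Ai et al. [4], and Hoang and Nguyen [16]. For the two-ellipsoid problem of Celis, Dennis, and Tapia (CDT), Yuan [21] showed that the Hessian of the Lagrangian can be taken to have at most one negative eigenvalue. Boumal et al. [13] bounded the number of such eigenvalues at second-order critical points of rank-constrained problems. Agrachev [1], Agrachev and Lerario [2], and Blekherman and Dunbar [11] described the infeasibility of quadratic systems through the topology of sets of multipliers. Finally, a fixed number of quadratic constraints can be handled in polynomial time by methods of real algebraic geometry; see Barvinok [7] and Bienstock [10].

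The question addressed here is how much of the matrix is involved when a low-rank solution fails to exist. In the tight examples of [3], the constraints force one small block to be positive definite. We prove that a small block is always responsible, provided that the number $m$ of homogeneous constraints satisfies
$$m\le p(p+5)/2\quad\text{(real case)},\qquad m\le p(p+4)\quad\text{(complex case)},$$
where $p$ is the desired rank. This covers all values of $m$ for which the Bohnenblust bound gives rank $p+1$, except the last two in the real case and the last three in the complex case. The block has order at most $m(p+1)$, and it is read off from the output of ordinary rank reduction. Imposing the rank constraint on this block alone loses nothing. For $p\ge4$, a single additional constraint destroys this property.

For three real quadratic inequalities, a block of order two suffices. Their infeasibility is therefore always certified by applying the ordinary S-procedure to each hyperplane of one pencil. These are structural results. The reduced problem is still nonconvex, and we do not claim a new running-time bound for it.

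In §2 we prove a theorem of the alternative, derive the reduction to a small block, and show that its range is tight. In §3 we turn to three real forms and the S-lemma.

**2. Locating the rank constraint.** Let $\mathcal F$ be $\Re$ or $\mathbf C$, and put $\delta=1$ or $\delta=2$ accordingly. Let $\mathcal{SF}^n$ be the real vector space of self-adjoint $n\times n$ matrices over $\mathcal F$, with the inner product $A\cdot X=\operatorname{tr}(AX)$. Its dimension is $d(n)=n+\delta n(n-1)/2$. We write $X^{\mathrm H}$ for the conjugate transpose, and we set
$$D(p):=d(p+2)-d(2)=d(p+1)+\delta p-1 .$$

Given $A_1,\dots,A_m\in\mathcal{SF}^n$, consider the system
$$A_i\cdot X=0,\quad i=1,\dots,m,\qquad X\succeq0,\qquad X\ne0. \tag{1}$$
For $y\in\Re^m$, write $A(y)=\sum_i y_iA_i$. If the columns of $Q$ form an orthonormal basis of a subspace $U\subseteq\mathcal F^n$, then $X|_U:=Q^{\mathrm H}XQ$ is the *compression* of $X$ to $U$. We say that a subspace $H$ *carries* a solution of (1) if it contains the range of one. By separation (see Theorem 3.1 of [3]),
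$$H\text{ carries no solution}\iff A(y)|_H\succ0\text{ for some }y. \tag{2}$$

We first recall the known bounds. Part (a) is from [8, 17, 18], and part (b) is from [12]; see also [3].

**Theorem 2.1.** *(a) If $k<d(r+1)$ affine equations have a positive semidefinite solution, then they have one of rank at most $r$.*

*(b) If $1\le p\le n-2$, $m<d(p+1)$, and (1) has a solution, then it has one of rank at most $p$.*

Adding the equation $\operatorname{tr}X=1$ and using (a), we obtain the following fact:
$$\text{if } m\le D(p),\text{ a subspace that carries a solution carries one of rank at most }p+1. \tag{3}$$

In view of (2), part (b) says that the absence of solutions of rank at most $p$ is certified by a combination $A(y)$ that is definite on the whole space. We shall extend this to $m\le D(p)$ by allowing combinations that are definite on hyperplanes. As in (b), some systems of small order must be excluded.

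For $p\le n-2$, call (1) *exceptional* if $m=D(p)$ and every subspace $E$ of dimension $p+2$ has the following two properties: the matrices $A_i|_E$ are linearly independent, and $E$ is the range of a solution. In that case, $A(y)$ is indefinite on every such $E$ whenever $y\neq0$. It thus has at most $p+1$ nonnegative eigenvalues and at most $p+1$ nonpositive ones. Hence *a system with $m<D(p)$ or $n\ge2p+3$ is never exceptional.*

**Theorem 2.2.** *Suppose that $1\le p\le n-2$, $m\le D(p)$, and (1) is not exceptional. The following statements are equivalent:*

(i) *System (1) has no solution of rank at most $p$.*

(ii) *Every $p$-dimensional subspace of $\mathcal F^n$ lies in a hyperplane on which some $A(y)$ is positive definite.*

Let us describe the idea before giving the proof. We consider the pairs $(X,[u])$ consisting of a solution and a line in its kernel, and we project the space of these pairs in both directions. If (ii) fails, then one projection produces a nonzero cohomology class. If (i) holds, then the other projection shows that this class must vanish, because solutions of high rank lie in faces of high dimension.

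The use of such an incidence space follows Agrachev [1, 2], who applies it to multipliers rather than to solutions. For $p=1$, Theorem 2.2 is essentially contained in that theory; see [11] for three real forms. The dimension count for faces is that of [8, 18], and the treatment of the borderline case is in the spirit of Barvinok's proof in [9].

All cohomology has coefficients in $\mathbf Z_2$, and $H_c$ denotes cohomology with compact supports. All spaces below are locally compact and semialgebraic. We use three standard facts; see Bredon [14].

(T1) If $Z$ is closed in $Y$, there is a long exact sequence
$$\cdots\to H_c^k(Y\setminus Z)\to H_c^k(Y)\to H_c^k(Z)\to H_c^{k+1}(Y\setminus Z)\to\cdots.$$

(T2) A continuous map $f\colon Y\to Z$ has a Leray spectral sequence $H_c^a(Z;\mathcal R^b)\Rightarrow H_c^{a+b}(Y)$, where the sheaf $\mathcal R^b$ has stalk $H_c^b(f^{-1}(z))$ at $z$.

(T3) A continuous surjection of compact spaces with contractible fibers induces an isomorphism in cohomology (the Vietoris–Begle theorem).

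Let $C$ be the compact convex set of solutions of (1) with trace one, and let $C_r=\{X\in C\mid\operatorname{rank}(X)\le r\}$.

**Lemma 2.1.** *Under the assumptions of Theorem 2.2, $H^{\delta i}(C_{p+i})=0$ for every $i\ge1$.*

*Proof.* Because $C$ is convex, $H^{\delta i}(C)=0$. By (T1), it suffices to prove that $H_c^{\delta i+1}(C\setminus C_{p+i})=0$. By (T1) again, this follows if each stratum $S_r=C_r\setminus C_{r-1}$ satisfies
$$H_c^{\delta i+1}(S_r)=0,\qquad r\ge p+i+1. \tag{4}$$

Map $S_r$ to the Grassmannian $\mathrm{Gr}(r,n)$ by sending a matrix to its range. The fiber over $E$ is the set of matrices that are positive definite on $E$ in the affine space
$$\mathcal A_E=\{X\in\mathcal{SF}^n\mid \operatorname{range}(X)\subseteq E,\ \operatorname{tr}X=1,\ A_1\cdot X=\dots=A_m\cdot X=0\}.$$
It is either empty or an open cell. Since $d(2)=\delta+2$, the dimension of this cell is at least
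$$d(r)-m-1\ \ge\ d(r)-d(p+2)+\delta+1. \tag{5}$$
An open cell has compactly supported cohomology only in its own dimension.

Suppose that $r\ge p+3$. We have $d(s+1)-d(s)=\delta s+1>\delta$ for $s\geq1$. The right side of (5) therefore exceeds $\delta(r-p-1)+1\ge\delta i+1$, and (4) follows from (T2).

It remains to consider $r=p+2$ and $i=1$. All nonempty fibers now have dimension at least $\delta+1$. By (T2), $H_c^{\delta+1}(S_{p+2})$ is the group of global sections of $\mathcal R^{\delta+1}$ on $\mathrm{Gr}(p+2,n)$. Let $O$ be the set of subspaces whose fiber has dimension exactly $\delta+1$. The stalks of $\mathcal R^{\delta+1}$ vanish outside $O$.

If $m<D(p)$, then $O$ is empty. If $m=D(p)$, then $O$ consists of the subspaces with the two properties in the definition of an exceptional system. Thus $O$ is not the whole Grassmannian.

For $E\in O$, the equations defining $\mathcal A_E$ are independent on $E$ and have a solution that is positive definite on $E$. Both properties persist for nearby subspaces. Hence $O$ is open, and the spaces $\mathcal A_E$ form an affine bundle over $O$. The part of $S_{p+2}$ above $O$ is an open subset of this bundle with nonempty convex fibers. Its inclusion induces an isomorphism on $H_c^{\delta+1}$ of each fiber, so $\mathcal R^{\delta+1}$ is locally constant on $O$.

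The support of a global section is therefore closed, open, and contained in $O$. Because the Grassmannian is connected, the support is empty. This proves (4). □

*Proof of Theorem 2.2.* If (ii) holds, then by (2) no $p$-dimensional subspace carries a solution, which is (i).

Assume (i), and suppose that (ii) fails for a $p$-dimensional subspace $P$. By (2), for every nonzero $u\in P^\perp$ there is $X\in C$ with $Xu=0$. Define
$$B=\{(X,[u])\in C\times\mathbf P(\mathcal F^n)\mid Xu=0\},\qquad N=n-p-1.$$
Let $\xi\in H^\delta(B)$ be the pullback of the generator of the cohomology ring of the projective space $\mathbf P(\mathcal F^n)$.

The part of $B$ above $\mathbf P(P^\perp)$ maps onto $\mathbf P(P^\perp)$ with nonempty compact convex fibers. This projective space has dimension $N$ over $\mathcal F$. By (T3), $\xi^N$ is nonzero on that part of $B$. Consequently,
$$H^{\delta N}(B)\ne0. \tag{6}$$

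Now apply (T2) to the projection $B\to C$, whose fiber over $X$ is $\mathbf P(\ker X)$. The cohomology of this fiber has as a basis the restrictions of $\xi^j$, for $0\le j\le n-1-\operatorname{rank}(X)$. Thus $\mathcal R^b=0$ unless $b=\delta j$ for some $j$. Moreover, the global class $\xi^j$ identifies $\mathcal R^{\delta j}$ with the constant sheaf on the closed set $C_{n-1-j}$.

Putting $j=N-i$, we see that the terms of total degree $\delta N$ are
$$H^{\delta i}(C_{p+i}),\qquad i=0,1,\dots,N.$$
The first vanishes because $C_p=\varnothing$, and the others vanish by Lemma 2.1. This contradicts (6). □

The bound on $m$ cannot be raised, and exceptional systems cannot all be admitted.

**Example 2.1.** For $n=p+2$, consider the subspace
$$\left\{\begin{bmatrix}(\operatorname{tr}Z)I_p&0\\0&Z\end{bmatrix}\ \middle|\ Z\in\mathcal{SF}^2\right\},$$
which has codimension $D(p)$. Its nonzero positive semidefinite members have rank at least $p+1$. However, every hyperplane containing $\mathcal F^p\times\{0\}$ carries one of them, with $Z$ of rank one. For any $n>p+2$, the same behavior is obtained with $D(p)+1$ equations by requiring the remaining diagonal entries to sum to zero.

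We come to the main result. It needs no assumption on $n$, and it has no exceptional case.

**Theorem 2.3.** *Let $p\ge1$ and $m\le D(p)$. Let $X_0$ be any solution of (1), and put*
$$U=\operatorname{range}\,[A_1X_0,\ A_2X_0,\ \dots,\ A_mX_0].$$
*Then (1) has a solution of rank at most $p$ if and only if it has a solution $X$ with $\operatorname{rank}(X|_U)\le p$. Moreover, $X_0$ can be chosen so that $\dim U\le m(p+1)$.*

Once $X_0$ is known, finding $U$ is a matter of linear algebra. The point of the proof is that, when no low-rank solution exists, all the combinations supplied by Theorem 2.2 are positive definite on the same subspace $U^\perp$.

*Proof.* The last assertion follows from (3), and the "only if" part is immediate. For the converse, assume that (1) has no solution of rank at most $p$. We must show that $\operatorname{rank}(X|_U)>p$ for every solution $X$.

Put $V=\operatorname{range}(X_0)$ and $W=U^\perp$, so that
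$$v^{\mathrm H}A_iw=0\quad\text{for all }v\in V,\ w\in W,\ i=1,\dots,m. \tag{7}$$
A nonzero $x\in V\cap W$ would give the solution $xx^{\mathrm H}$, so $V\cap W=\{0\}$. If $W=\{0\}$, there is nothing to prove. Let $W\ne\{0\}$. Then $n\ge\dim V+1\ge p+2$.

We first check that the system is not exceptional. By (3), there is a solution $X_1$ whose range $V_1\subseteq V$ has dimension $p+1$. Take $0\ne w\in W$. If the system were exceptional, then $V_1\oplus\mathcal Fw$ would be the range of a solution. By (7), we may delete the off-diagonal blocks of this solution with respect to that direct sum. The result is a solution $Y+\sigma ww^{\mathrm H}$, where $Y\succeq0$ has range $V_1$ and $\sigma>0$.

Choose the largest $\lambda$ with $Y-\lambda X_1\succeq0$. Then $Y-\lambda X_1=\sum_{j=1}^pv_jv_j^{\mathrm H}$ for some $v_j\in V_1$. By (7),
$$(v_1+\sqrt\sigma\,w)(v_1+\sqrt\sigma\,w)^{\mathrm H}+\sum_{j=2}^pv_jv_j^{\mathrm H}$$
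is a solution of rank at most $p$, contrary to our assumption. Hence Theorem 2.2 applies.

Next, we claim that
$$A(y)\text{ is positive definite on a hyperplane}\ \Longrightarrow\ A(y)|_W\succ0. \tag{8}$$
Since $A(y)\cdot X_0=0$, there is a nonzero $v\in V$ with $v^{\mathrm H}A(y)v\le0$. Suppose that $w^{\mathrm H}A(y)w\le0$ for a nonzero $w\in W$. By (7), $A(y)$ is then negative semidefinite on the two-dimensional span of $v$ and $w$. This span meets every hyperplane nontrivially, which proves (8).

Finally, suppose that $X=GG^{\mathrm H}$ is a solution with $\operatorname{rank}(X|_U)\le p$. Let $\Pi$ be the orthogonal projector onto $G^{\mathrm H}U$, which has dimension at most $p$. Write
$$X=X'+X'',\qquad X'=G\Pi G^{\mathrm H},\qquad X''=G(I-\Pi)G^{\mathrm H}.$$
Both summands are positive semidefinite, $\operatorname{rank}(X')\le p$, and $\operatorname{range}(X'')\subseteq W$. By Theorem 2.2, some $A(y)$ is positive definite on a hyperplane containing the range of $X'$. By (8), it is also positive definite on $W$. Since $X\neq0$, we obtain $A(y)\cdot X>0$, which contradicts (1). □

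Inequalities, right-hand sides, and an objective function can all be included. One subspace then serves for every objective value.

**Corollary 2.1.** *Let $p\ge1$ and $m\le D(p)$. Consider the semidefinite program*
$$\min\{A_0\cdot X\mid A_i\cdot X\trianglelefteq_ib_i,\ i=1,\dots,m,\ X\succeq0\},$$
*where $\trianglelefteq_i\in\{\le,\ge,=\}$, and suppose that its feasible set is nonempty and bounded. It has an optimal solution $X_0$ of rank at most $p+1$. Put*
$$U=\operatorname{range}\,[A_0X_0,\dots,A_mX_0],\qquad\text{so that}\qquad\dim U\le(m+1)(p+1).$$
*For every feasible $X$ with $\operatorname{rank}(X|_U)\le p$, there is a feasible $\widehat X$ with $\operatorname{rank}(\widehat X)\le p$ and $A_0\cdot\widehat X\le A_0\cdot X$. In particular, adding either of these two rank constraints to the program gives the same optimal value.*

*Proof.* The existence of $X_0$ follows from Theorem 2.1(a), applied to the $m+1$ values $A_i\cdot X$ at an optimal solution.

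Given $X$, append the constraint that the objective be at most $A_0\cdot X$. For each inequality, enlarge the matrix variable by one row and column, and use the new diagonal entry as a slack variable. We obtain $m+1$ equations $\widetilde A_i\cdot\widetilde X=\widetilde b_i$ whose positive semidefinite solutions form a nonempty bounded set. If $\widetilde b=0$, take $\widehat X=0$.

Otherwise, consider the $m$ homogeneous equations stating that $(\widetilde A_i\cdot\widetilde X)_i$ is a multiple of $\widetilde b$. Their matrices are linear combinations of the $\widetilde A_i$. For a nonzero positive semidefinite solution, the multiple is positive. Indeed, if it were $\lambda\le0$, then adding $|\lambda|$ times a feasible matrix would give a nonzero recession direction.

Extend $X_0$ by its diagonal matrix of slacks. The subspace of Theorem 2.3 for this solution is contained in the sum $\widetilde U$ of $U$ and the new coordinate axes.

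To extend $X=GG^{\mathrm H}$, choose a unit vector $c\in G^{\mathrm H}U$, or any unit vector if this space is zero. For each slack $s$, append the row $\sqrt s\,c^{\mathrm H}$ to $G$. The extended solution has rank at most $p$ on $\widetilde U$. Theorem 2.3 now gives a homogeneous solution of rank at most $p$. After scaling, its leading block is the required $\widehat X$. □

The bound $D(p)$ entered the proof through a count of face dimensions. We now show that, for $p\ge4$, it is the exact limit for any reduction to a subspace whose dimension is independent of $n$.

**Theorem 2.4.** *Let $p\ge4$, and let $\mathcal F$ be either field. There is $c_p>0$ such that, for infinitely many $n$, some system (1) with $m=D(p)+1$ has both of the following properties:*

(a) *It has no solution of rank at most $p$.*

(b) *For every subspace $U$ with $\dim U<c_p\,n^{1-2/(p-1)}$, it has a solution $X$ with $\operatorname{rank}(X|_U)\le p$.*

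The system consists of many blocks. A low-rank solution would have to concentrate on one block, where the equations force an extra dimension. A small subspace cannot detect this extra dimension in all blocks at once, because its contribution can be cancelled by small contributions from the other blocks.

*Proof.* Fix $N\ge2$. Choose unit vectors $t_1,\dots,t_N\in\Re^{p+1}$ with first coordinate at least $1/2$ and last coordinate zero, and put $Q_k=I-t_kt_k^{\mathrm T}$. These vectors range over a spherical cap of dimension $p-1$. We can therefore keep their mutual distances above a constant multiple of $N^{-1/(p-1)}$. The least eigenvalue of $Q_j+Q_k$ is $1-|t_j^{\mathrm T}t_k|$, so
$$Q_j+Q_k\succeq4\epsilon I\quad(j\ne k),\qquad\epsilon=\gamma_pN^{-2/(p-1)}\le1/8, \tag{9}$$
for a suitable $\gamma_p>0$.

Let $n=N(p+2)$. We view $X\succeq0$ as the Gram matrix of the columns of
$$[F_1,z_1,\dots,F_N,z_N],$$
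where each $F_k$ has $p+1$ columns and each $z_k$ is a single column. Put
$$F=\sum_kF_k,\qquad\alpha_k=\|F_k\|^2,\qquad\beta_k=\|z_k\|^2,\qquad\beta=\sum_k\beta_k,$$
where matrices carry the Frobenius norm. A hat on $F$ or $F_k$ denotes deletion of the first column. Let $e$ be the last coordinate vector of $\mathcal F^{p+1}$, and let $M\ge p+1$ be a constant to be chosen. The equations are
$$F^{\mathrm H}F=\sum_k\Bigl(\frac{\alpha_k}{2p}+\beta_k\Bigr)Q_k+\beta\,(Mee^{\mathrm T}-\epsilon I), \tag{10}$$
$$\sum_k\widehat F_k^{\mathrm H}z_k=0. \tag{11}$$
They are homogeneous and linear in $X$, and they amount to $d(p+1)+\delta p=D(p)+1$ real equations.

To prove (a), suppose that there is a solution whose columns all lie in $\mathcal F^p$. Then $Fu=0$ for some unit vector $u$. Let $j$ minimize $u^{\mathrm H}Q_ju$. By (9), $u^{\mathrm H}Q_ku\ge2\epsilon$ for $k\ne j$. Evaluating (10) at $u$ gives
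$$\sum_{k\ne j}\Bigl(\frac{\alpha_k}{2p}+\beta_k\Bigr)\le\frac\beta2. \tag{12}$$
If $\beta=0$, only $F_j$ can be nonzero. The trace of (10) then reads $\alpha_j=\alpha_j/2$, so that $X=0$. We may therefore normalize $\beta=1$.

By (12) and the Cauchy–Schwarz inequality,
$$\beta_j\ge\tfrac12,\qquad\sum_{k\ne j}\alpha_k\le p,\qquad\|F-F_j\|\le L:=\sqrt{Np}.$$
By (11) and (12),
$$\|\widehat F_j^{\mathrm H}z_j\|\le\sum_{k\ne j}\sqrt{\alpha_k\beta_k}\le\sqrt{p/2}.$$
The square matrix $\widehat F_j$ thus has a singular value at most $\sqrt p$, and so $\widehat F$ has one at most $\sqrt p+L$.

On the other hand, deleting the first row and column of $Q_j$ leaves a matrix that is at least $I/4$. Hence (10) implies
$$\frac{\alpha_j}{8p}-\epsilon\le(\sqrt p+L)^2 .$$
This bounds $\alpha_j$ independently of $M$. The last diagonal entry of (10) gives
$$M-\epsilon\le\|F\|^2\le(\sqrt{\alpha_j}+L)^2.$$
For $M$ sufficiently large in terms of $p$ and $N$, this is impossible, and (a) follows.

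To prove (b), let $\dim U<\epsilon N$. For $u\in U$, denote by $u_k$ its coordinate in the position of $z_k$. Define
$$\Lambda=\Bigl\{\zeta\in\mathcal F^N\ \Big|\ \sum_ku_k\zeta_k=0\text{ for all }u\in U\Bigr\}.$$
Then $\dim\Lambda>(1-\epsilon)N>1$. The orthogonal projector onto $\Lambda$ therefore has a diagonal entry $\pi>1-\epsilon$, say in position $j$. Its $j$th column $\zeta^0$ satisfies $\zeta^0_j=\|\zeta^0\|^2=\pi$. Choose also a nonzero $\zeta^1\in\Lambda$ with $\zeta^1_j=0$.

For $\zeta\in\Lambda$, put
$$S(\zeta)=\sum_k|\zeta_k|^2Q_k+\|\zeta\|^2(Mee^{\mathrm T}-\epsilon I),\qquad Y(\zeta)=S(\zeta)+\frac{\operatorname{tr}S(\zeta)}p\,Q_j .$$
Since $Q_jt_j=0$ and $e^{\mathrm T}t_j=0$, we have
$$t_j^{\mathrm T}Y(\zeta^0)t_j\le(\pi-\pi^2)-\epsilon\pi<0.$$
Since $\operatorname{tr}S(\zeta)\ge p\|\zeta\|^2$, inequality (9) gives
$$Y(\zeta^1)\succeq\sum_{k\ne j}|\zeta_k^1|^2(Q_j+Q_k-\epsilon I)\succ0.$$
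The segment from $\zeta^0$ to $\zeta^1$ avoids the origin. It thus contains a point $\zeta\neq0$ at which $Y(\zeta)$ is positive semidefinite and singular.

Write $Y(\zeta)=F_j^{\mathrm H}F_j$, where $F_j$ is square and its last row is zero. Set $F_k=0$ for $k\ne j$, and $z_k=\zeta_ke$ for all $k$. Equation (11) holds, and (10) holds because $\alpha_j=2\operatorname{tr}S(\zeta)$. The Gram matrix $X$ is therefore a solution.

By the definition of $\Lambda$, every linear combination of the columns with coefficient vector in $U$ has last entry zero. Hence $\operatorname{rank}(X|_U)\le p$. Finally, $\epsilon N=\gamma_p\,(n/(p+2))^{1-2/(p-1)}$, which proves (b). □

**3. Connections with the S-lemma.** When no solution of rank at most $p$ exists, the subspace in Theorem 2.3 must have dimension at least $p+1$. In this section we show that this least dimension can be attained for three real quadratic forms and $p=1$, apart from some systems of equations with $n\le4$. We take $\mathcal F=\Re$ and write
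$$q(x)=(x^{\mathrm T}A_ix)_{i=1}^3,\qquad\mathcal A(X)=(A_i\cdot X)_{i=1}^3 .$$
The subspace will come from a nearest point of the joint range $q(\Re^n)$.

**Lemma 3.1.** *Let $n\ge2$. Suppose that $q(\Re^n)$ is closed and does not contain $v\in\Re^3$. Then there is a two-dimensional subspace $U$ such that $X|_U\succ0$ whenever $X\succeq0$ and $\mathcal A(X)=v$.*

*Proof.* We may assume that such an $X$ exists. Let $v_0=q(x_0)$ be a point of $q(\Re^n)$ nearest to $v$, where we take $x_0=0$ if $v_0=0$. Put $y=v_0-v\neq0$ and $b(x)=(x_0^{\mathrm T}A_ix)_{i=1}^3$. We have
$$\|q(x_0+sx)-v\|^2=\|y\|^2+4s\,y^{\mathrm T}b(x)+s^2\bigl(2y^{\mathrm T}q(x)+4\|b(x)\|^2\bigr)+O(s^3).$$
Minimality therefore gives
$$y^{\mathrm T}b(x)=0,\qquad y^{\mathrm T}q(x)+2\|b(x)\|^2\ge0\qquad\text{for all }x. \tag{13}$$
Since $b(x_0)=v_0$, it follows that $y^{\mathrm T}v_0=0$ and $y^{\mathrm T}\mathcal A(X)=y^{\mathrm T}v=-\|y\|^2<0$. The form $y^{\mathrm T}q$ thus takes a negative value. By (13), $x_0\ne0$, and so $v_0\ne0$.

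Choose $a\neq0$ orthogonal to $y$ and $v_0$. By (13), there are linear forms $\tau$ and $\ell$ with
$$b(x)=\tau(x)v_0+\ell(x)a,\qquad\tau(x_0)=1,\quad\ell(x_0)=0.$$
If $\ell(x)=0$, then $x'=x-\tau(x)x_0$ satisfies $b(x')=0$ and $y^{\mathrm T}q(x')=y^{\mathrm T}q(x)$. Hence
$$\ell(x)=0\ \Longrightarrow\ y^{\mathrm T}q(x)\ge0. \tag{14}$$
In particular $\ell\ne0$, so $\tau$ and $\ell$ are independent. Let $U$ be spanned by their coefficient vectors.

Suppose that $X\succeq0$, $\mathcal A(X)=v$, and $X|_U$ is singular. The range of $X$ then lies in the kernel $H$ of a nontrivial combination of $\tau$ and $\ell$. By (14), $H\ne\ker\ell$. Thus $H=\{x\mid\tau(x)=t\ell(x)\}$ for some $t\in\Re$, and
$$b(x)=\ell(x)c\quad\text{for }x\in H,\qquad\text{where }c=tv_0+a .$$

The condition $\mathcal A(X)-v\in\Re c$ consists of two affine equations. By Theorem 2.1(a), applied on $H$, there is $x\in H$ with $q(x)-v\in\Re c$. Because $y^{\mathrm T}c=0$, we have $y^{\mathrm T}q(x)=y^{\mathrm T}v<0$. By (14), $\ell(x)\ne0$, so we can choose $s$ with $q(x)+2s\ell(x)c=v$. Then $q(x+sx_0)=v+s^2v_0$, and
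$$q\Bigl(\frac{x+sx_0}{\sqrt{1+s^2}}\Bigr)=v+\frac{s^2}{1+s^2}\,y .$$
This point is closer to $v$ than $v_0$ is, a contradiction. □

**Theorem 3.1.** *Let $A_1,A_2,A_3$ be real symmetric matrices of order $n\ge2$, and let $\trianglelefteq_i\in\{\le,=\}$. If all three relations are equations, assume that $n\ge5$. The following statements are equivalent:*

(i) *The system $x^{\mathrm T}A_ix\trianglelefteq_i0$, $i=1,2,3$, has only the solution $x=0$.*

(ii) *There is a two-dimensional subspace $U$ such that $X|_U\succ0$ for every nonzero $X\succeq0$ with $A_i\cdot X\trianglelefteq_i0$, $i=1,2,3$.*

(iii) *There are independent vectors $u_1,u_2$ and homogeneous polynomials $\mu_0,\dots,\mu_3$ in $(s,t)$, of one even degree, such that for all $(s,t)\ne(0,0)$,*
$$\sum_{i=1}^3\mu_i(s,t)A_i+\mu_0(s,t)(su_1+tu_2)(su_1+tu_2)^{\mathrm T}\succ0, \tag{15}$$
*and $\mu_i(s,t)>0$ whenever $\trianglelefteq_i$ is an inequality.*

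*Proof.* (i) $\Longrightarrow$ (ii), for three equations. Let $\Omega$ be the set of all $y\in\Re^3$ for which $A(y)$ is positive definite on some hyperplane. We have $D(1)=3$ and $n\ge5$, so Theorem 2.2 applies with $p=1$. It shows that for every $x\ne0$ there is $y\in\Omega$ with $y^{\mathrm T}q(x)>0$.

The origin is not a convex combination of four points of $\Omega$, because the four corresponding hyperplanes share a nonzero vector. By Carathéodory's theorem, $0\notin\operatorname{conv}\Omega$. Hence there is $v\ne0$ with $y^{\mathrm T}v\le0$ for all $y\in\Omega$. It follows that the closed ray $\Re_+v$ misses the image of the unit sphere under $q$.

By compactness, the same is true for $q^\epsilon(x)=q(x)+\epsilon\|x\|^2v$ when $\epsilon>0$ is small. The range of $q^\epsilon$ is then closed and does not contain $v$. If $0\ne X\succeq0$ and $\mathcal A(X)=0$, scale $X$ to have trace $1/\epsilon$. Then $(A_i+\epsilon v_iI)\cdot X=v_i$ for all $i$. Lemma 3.1, applied to $q^\epsilon$, gives (ii).

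(i) $\Longrightarrow$ (ii), with at least one inequality. Replace each inequality by the equation $x^{\mathrm T}A_ix+\|z_i\|^2=0$, with a new variable $z_i\in\Re^3$. The enlarged system has at least five variables and only the trivial solution. Let $\widetilde U$ be the subspace given by the previous case.

Take $X$ as in (ii); if there is none, any $U$ will do. In the space of each $z_i$, choose a unit vector $c_i$ orthogonal to $\widetilde U$. Extend $X$ by the diagonal blocks $-(A_i\cdot X)c_ic_i^{\mathrm T}$. The extended matrix solves the enlarged equations, and the new blocks contribute nothing to its compression to $\widetilde U$. Hence $\widetilde U$ projects injectively into $\Re^n$, and its image $U$ satisfies (ii).

(ii) $\Longrightarrow$ (iii). Let $u_1,u_2$ be a basis of $U$, and fix $(s,t)$ on the unit circle. By (ii), no nonzero $X\succeq0$ satisfying the three relations has its range in $(su_1+tu_2)^\perp$. By separation, some $A(y)$ is positive definite on this hyperplane, with $y_i\ge0$ for the inequalities. After a small perturbation, these $y_i$ are positive. Adding a sufficiently large multiple of $(su_1+tu_2)(su_1+tu_2)^{\mathrm T}$ gives a positive definite matrix.

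Thus admissible values of $(\mu_0,\dots,\mu_3)$ exist at each point of the circle. They form a convex set, which is the same at opposite points, and the conditions on them are open. A partition of unity gives a continuous admissible selection, which we make even by averaging. Approximate it uniformly by even polynomials, and homogenize these with powers of $s^2+t^2$. This proves (iii).

(iii) $\Longrightarrow$ (i). Given $x\ne0$, choose $(s,t)\ne(0,0)$ with $(su_1+tu_2)^{\mathrm T}x=0$. Then (15) gives $\sum_{i=1}^3\mu_i(s,t)\,x^{\mathrm T}A_ix>0$, so $x$ violates one of the relations. □

With three inequalities, statement (i) says that $x^{\mathrm T}A_3x>0$ for all nonzero $x$ satisfying $x^{\mathrm T}A_1x\le0$ and $x^{\mathrm T}A_2x\le0$. Theorem 3.1 is therefore a strict S-lemma with two constraints, valid for arbitrary matrices. The topological certificates of [1, 11] provide a loop of combinations, each definite on a hyperplane of its own. The new point is that these hyperplanes can always be taken from one linear pencil. Our proof gives no bound on the degree of the multipliers.

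The restriction to $n\ge5$ for three equations is needed. For $n=3$, take $p=1$ in Example 2.1. For $n=4$, identify $\Re^4$ with $\mathbf C^2$, and take $|z_1|^2-|z_2|^2$ together with the real and imaginary parts of $z_1\bar z_2$. These forms have no common nontrivial zero, yet every nontrivial combination has two negative eigenvalues.

Applied to the CDT problem, the theorem says that fixing the value of a single linear-fractional function closes the duality gap to any prescribed accuracy.

**Corollary 3.1.** *Let $f_0,f_1,f_2$ be quadratic functions on $\Re^n$, with $f_1$ strictly convex. Suppose that $f_0(x)>\theta$ whenever $f_1(x)\le0$ and $f_2(x)\le0$. Then there are linearly independent affine functions $g_1,g_2$, which may depend on $\theta$, with the following property. For every $(s,t)\ne(0,0)$ there are $\lambda_1,\lambda_2>0$ such that*
$$f_0(x)+\lambda_1f_1(x)+\lambda_2f_2(x)>\theta\quad\text{for all }x\text{ with }sg_1(x)+tg_2(x)=0 .$$

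*Proof.* Homogenize $f_1$, $f_2$, and $f_0-\theta$. The three resulting forms are not simultaneously nonpositive at any nonzero vector. This follows from the hypothesis when the homogenizing coordinate is nonzero, and from the strict convexity of $f_1$ when it is zero. Apply Theorem 3.1(iii), divide by $\mu_3(s,t)$, and set the homogenizing coordinate equal to one. □

For higher ranks, a subspace of dimension $p+1$ does not always suffice, even when $n$ is large.

**Example 3.1.** For $x\in\Re^3$, let $B(x)$ map $\Re^3$ into the five-dimensional space of traceless symmetric matrices of order three by
$$B(x)w=xw^{\mathrm T}+wx^{\mathrm T}-\tfrac23(x^{\mathrm T}w)I.$$
Then $\|B(x)w\|^2=2\|x\|^2\|w\|^2+\frac23(x^{\mathrm T}w)^2$. For a unit vector $x$, the largest singular value $\sigma=\sqrt{8/3}$ of $B(x)$ is therefore simple.

Let $n\ge9$. Require the leading block of order eight of $X$ to have the form
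$$\begin{bmatrix}aI_3&B(x)^{\mathrm T}\\B(x)&aI_5\end{bmatrix},\qquad a\in\Re,\ x\in\Re^3,$$
and require the other diagonal entries to sum to zero. These are $36-4+1=33=D(6)$ equations, and every solution has rank at least seven.

For a unit vector $x$ and $a=\sigma$, the block annihilates $k(x)=(\sigma x,-B(x)x)$. The mean of $k(x)$ over the unit sphere is zero. Since the sphere is connected, every hyperplane of $\Re^8$ contains some $k(x)$. Consequently, every seven-dimensional subspace of $\Re^n$ meets the kernel of some solution nontrivially, and the compression of that solution has rank at most six.

Two questions are left open. One is the least dimension that can replace $m(p+1)$ in Theorem 2.3. The other is whether $D(p)$ is also the exact limit for a dimension-free reduction when $p\le3$.
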